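# Locally Optimal Private Sampling Beyond Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a client who holds a distribution $P$ close to a public distribution $P_0$ and releases one sample under local differential privacy (LDP). Ghoukasian, Lee and Asoodeh (NeurIPS'25) found the minimax $f$-divergence risk when $1/\gamma\le dP/dP_0\le\gamma$ for an integer $\gamma$. They left open the neighborhoods defined by a positive hockey-stick divergence or by a general divergence. We characterize the exact risk for every neighborhood that is closed under data processing, every functional LDP constraint and every $f$-divergence, when $P_0$ is atomless or uniform on a finite set. For hockey-stick neighborhoods of an atomless $P_0$, the risk is the value of a convex program in three variables. Under pure LDP, divergence balls reduce to a problem on four points, and one-sided Rényi balls have a closed-form Rényi risk. Two new phenomena appear: no single sampler need be optimal for all $f$-divergences, and on a KL ball with KL loss it is optimal to ignore the private data at every level of pure or Gaussian LDP.

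## 1 Introduction

Local differential privacy [4, 10] lets a client contribute data without trusting the recipient. In *locally private sampling* [9], the client's dataset is represented by a distribution $P$, and the client releases a point whose law should resemble $P$. The law is chosen from a *mollifier*, a set of mutually hard-to-distinguish distributions. Park et al. [15] identified minimax-optimal mollifiers under pure LDP.

Ghoukasian et al. [7] introduced a local version of the problem, in which the worst case ranges over a neighborhood of a public distribution $P_0$. Their main result [7, Theorem 4.1] gives the exact risk under functional LDP for
$$N_\gamma(P_0)=\{P\ll P_0:\ 1/\gamma\le dP/dP_0\le\gamma\},\qquad \gamma\in\mathbb N .$$
This neighborhood excludes any client with even a small amount of data in a region that the public data misses. They therefore proposed, and left open [7, Section 7], the neighborhoods
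$$N_{\gamma,\zeta}(P_0)=\{P:\ E_\gamma(P\|P_0)\le\zeta,\ E_\gamma(P_0\|P)\le\zeta\},$$
$$N_{\phi,\zeta}(P_0)=\{P:\ D_\phi(P\|P_0)\le\zeta,\ D_\phi(P_0\|P)\le\zeta\},$$
where $E_\gamma$ is the hockey-stick divergence and $D_\phi$ is any $f$-divergence.

The proofs in [7, 15] work because the hardest inputs have a two-valued likelihood ratio, so that one event per input controls the loss. In the larger neighborhoods, the sampler must balance many events at once. We handle this by describing each distribution through the power curve of its likelihood-ratio test against $P_0$.

**Contributions.**

- We characterize the exact risk, and give an optimal sampler, for every neighborhood closed under data processing, every trade-off function and every $f$-divergence (Theorem 4.1). This covers both families above.
- If the neighborhood has a largest power curve, the risk is the value of a single convex program, also under Rényi LDP (Theorem 4.2). For $N_{\gamma,\zeta}$ the program has three variables. For bounded likelihood ratios it gives a closed form with no restriction on the parameters.
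- For total variation loss, we give the optimal mollifier explicitly for all these neighborhoods (Theorem 4.5).
- Under pure LDP, a clipping mollifier is always optimal (Theorem 5.1). On the order-$a$ Rényi ball of radius $\rho$ around an atomless $P_0$, the minimax Rényi divergence is
$$\tfrac1\kappa\log\big(1+e^{-\kappa\varepsilon}(e^{\kappa\rho}-1)\big),\qquad \kappa=1-1/a$$
(Theorem 5.2). We also show that the optimal sampler for $N_{\gamma,\zeta}$ can depend on $f$ as soon as $\zeta>0$ (Proposition 5.3).

**Related work.** The closest later work is by Lee et al. [11]. For the class $c_1\le dP/dP_0\le c_2$, let $\alpha=(1-c_1)/(c_2-c_1)$. They find the exact $(\varepsilon,\delta)$-LDP risk for all $\alpha\le1/2$, whereas [7] needs $1/\alpha\in\mathbb N$. They also show that their sampler can be suboptimal for $\alpha>1/2$, and they analyze its Rényi guarantee and its composition. Corollary 4.4 below covers every $\alpha$.

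Asoodeh [2] finds the exact total variation risk for products of bounded-ratio distributions under pure LDP, by optimizing a clipping level. Theorem 5.1 has the same form, for other classes and for every $f$. Zamanlooy et al. [18] require the sampler to preserve a public prior, and Takakura et al. [17] use Wasserstein loss. The neighborhood $N_\gamma$ follows Feldman et al. [5]. We know of no earlier solution for $N_{\gamma,\zeta}$ or $N_{\phi,\zeta}$.

Two of our tools adapt established ideas. Averaging over a group is the Hunt–Stein method, and symmetry is used for other LDP problems in [1, 13]. Simultaneous minimization of all $f$-divergences over sets defined by capacities goes back to Huber and Strassen [8]; see also [6, 14]. We prove the versions we need.

**Notation.** The sample space $\mathcal X$ is standard Borel, and $\mathcal P(\mathcal X)$ is its set of distributions. We write $P=pP_0+P^\perp$ for the Lebesgue decomposition, so lowercase densities are relative to $P_0$. A *test* is a measurable map $\xi:\mathcal X\to[0,1]$. We put $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, $\operatorname{clip}(x;b,B)=\max\{b,\min\{B,x\}\}$ and $g^*(y)=\sup_{u\in[0,1]}\{uy-g(u)\}$.

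## 2 Preliminaries

A sampler is any map $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X)$, where $\tilde{\mathcal P}\subseteq\mathcal P(\mathcal X)$ is the universe of possible inputs.

**Definition 2.1 (Functional LDP [3, 7]).** A trade-off function is a continuous, convex, nonincreasing $g:[0,1]\to[0,1]$ with $g(u)\le1-u$. A sampler is $g$-FLDP if
$$1-\mathbb E_{\mathbf Q(P)}\xi\ \ge\ g\big(\mathbb E_{\mathbf Q(P')}\xi\big)$$
for all $P,P'\in\tilde{\mathcal P}$ and all tests $\xi$.

Pure $\varepsilon$-LDP corresponds to $g_\varepsilon(u)=\max\{1-e^\varepsilon u,\ e^{-\varepsilon}(1-u)\}$. Gaussian LDP corresponds to $g(u)=\Phi(\Phi^{-1}(1-u)-\nu)$. Approximate LDP is also a special case.

**Definition 2.2 ($f$-divergence).** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\int f(dP/dQ)\,dQ$. Here $f(0)=f(0+)$, and mass of $P$ singular to $Q$ is charged at the rate $\lim_{x\to\infty}f(x)/x$. We write $D_f^B(x\|y)$ for the divergence between Bernoulli laws, and
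$$E_\lambda(P\|Q)=\sup_A\{P(A)-\lambda Q(A)\},\qquad\lambda>0 .$$

**Definition 2.3 (Power curve).** The power curve of $P$ relative to $P_0$ is
$$L_P(t)=\sup\{\mathbb E_P\xi:\ \mathbb E_{P_0}\xi\le t\},\qquad t\in[0,1].$$

Power curves belong to the set $\mathcal K$ of continuous, concave, nondecreasing $K:[0,1]\to[0,1]$ with $K(1)=1$. We identify $K\in\mathcal K$ with the law on $[0,1]$ that has distribution function $K$. This law has an atom $K(0)$ at zero and a nonincreasing density $K'$. Its image under $t\mapsto1-t$ is written $\check K$. The curve $I(t)=t$ is the uniform law.

**Definition 2.4 (Monotone neighborhood).** A nonempty set $N\subseteq\tilde{\mathcal P}$ is *monotone* if $P\in N$ and $L_{P'}\le L_P$ imply $P'\in N$.

By Blackwell's theorem (see [3]), this means that $N$ is closed under Markov kernels that fix $P_0$. Any collection of upper bounds on divergences $D_\phi(P\|P_0)$ and $D_\phi(P_0\|P)$ defines such a set. In particular, $N_\gamma$, $N_{\gamma,\zeta}$ and $N_{\phi,\zeta}$ are monotone.

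As in [7], the local minimax risk is
$$\mathcal R(g,N,f)=\inf_{\mathbf Q\ g\text{-FLDP on }\tilde{\mathcal P}}\ \sup_{P\in N}D_f(P\|\mathbf Q(P)).$$

**Assumption 2.5.** $P_0$ is atomless, or $\mathcal X=[k]$ and $P_0$ is uniform.

This assumption is in force in Sections 4 and 5. In the atomless case every $L\in\mathcal K$ is a power curve. Indeed, take the density $L'(U)$, where $U:\mathcal X\to[0,1]$ is uniform under $P_0$, and add a point mass of size $L(0)$.

## 3 Mollifiers and projections under functional LDP

This section constructs the samplers. Its results hold for every $P_0$.

Let $\Psi_g$ be the set of functions $\psi:(0,1)\to[0,1]$ such that
$$t\ \le\ \psi(t)\ \le\ 1-g\big(1-\psi(1-t)\big)\qquad(0<t<1).\tag{1}$$
We call these functions *envelopes*. They need not be concave, and all comparisons with them are made on $(0,1)$. Each envelope defines a mollifier
$$M_\psi=\{Q\in\mathcal P(\mathcal X):\ L_Q\le\psi\}.$$

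**Proposition 3.1.** *If $\psi\in\Psi_g$, every sampler with values in $M_\psi$ is $g$-FLDP.*

To project $P$ onto $M_\psi$, we rank points by their likelihood ratio and reweight the ranks. Let $u_-(x)=P_0(p>p(x))$ and $u_+(x)=P_0(p\ge p(x))$. For $K\in\mathcal K$, define
$$S(P,K)=qP_0+K(0)\bar P^\perp,\qquad q(x)=\int_0^1K'\big((1-v)u_-(x)+vu_+(x)\big)\,dv .$$
Here $\bar P^\perp$ is $P^\perp$ normalized, or $P_0$ if $P^\perp=0$. For $\psi\ge I$, put
$$d_f(L,\psi)=\min\{D_f(L\|K):\ K\in\mathcal K,\ K\le\psi\}.\tag{2}$$

**Proposition 3.2.** *The minimum in (2) is attained. If $K$ attains it for $L=L_P$, then $S(P,K)\in M_\psi$ and*
$$D_f(P\|S(P,K))=\min_{Q\in M_\psi}D_f(P\|Q)=d_f(L_P,\psi).$$

We denote this sampler by $\mathbf Q_{\psi,f}$. It is defined on all of $\mathcal P(\mathcal X)$, so inputs outside $N$ need no separate treatment.

For concave envelopes the minimizer is explicit. Given $L,\psi\in\mathcal K$, let $t_1=\min\{t:L(t)=1\}$. Let $C$ be the greatest convex function on $[0,1]$ with $C(0)\le0$ and $C(L(t))\le\psi(t)$ for $t\le t_1$. Set $K^\circ=C\circ L$ on $[0,t_1]$ and $K^\circ=\psi$ on $(t_1,1]$.

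**Proposition 3.3.** *If $\psi\in\mathcal K$, then $K^\circ$ attains (2) for every $f$, and*
$$d_f(L,\psi)=\int_{(0,\infty)}\Big[\sup_{0<t<1}\big(L(t)-\lambda\psi(t)\big)_+-(1-\lambda)_+\Big]f''(d\lambda),\tag{3}$$
*where $f''$ is the second-derivative measure of $f$.*

## 4 Local minimax-optimal samplers under functional LDP

Our main theorem says that no sampler has a better worst case than these projections.

**Theorem 4.1.** *For every monotone neighborhood $N$, trade-off function $g$ and $f$-divergence,*
$$\mathcal R(g,N,f)=\min_{\psi\in\Psi_g}\ \sup_{P\in N}\ d_f(L_P,\psi).\tag{4}$$
*If $\psi$ attains the minimum, then $\mathbf Q_{\psi,f}$ is minimax-optimal. Moreover, for every $g$-FLDP sampler $\mathbf Q$ there is a single $\psi\in\Psi_g$ such that*
$$\sup_{P\in N}d_f(L_P,\psi)\le\sup_{P\in N}D_f(P\|\mathbf Q(P))\quad\text{for all }f.\tag{5}$$

The right side of (4) involves only curves on the unit interval. The risks of $N_{\gamma,\zeta}$ and $N_{\phi,\zeta}$ are therefore the same for all atomless $P_0$, in every dimension. The lower bound uses only inputs with a bounded density relative to $P_0$, so excluding singular inputs does not change the risk.

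When $N$ has a largest curve, the supremum disappears and more general privacy constraints can be allowed.

**Theorem 4.2.** *Let $L$ be the power curve of some distribution, and let $N=\{P:L_P\le L\}$. Let $\mathcal H$ be any family of divergence generators, with budgets $\beta_h\ge0$. Among samplers satisfying*
$$D_h(\mathbf Q(P)\|\mathbf Q(P'))\le\beta_h\qquad(h\in\mathcal H,\ P,P'\in\tilde{\mathcal P}),$$
*the minimax risk on $N$ equals*
$$\min\big\{D_f(L\|K):\ K\in\mathcal K,\ D_h(K\|\check K)\le\beta_h\text{ for all }h\in\mathcal H\big\}.\tag{6}$$
*Projection onto $M_K$, for a minimizer $K$, is optimal. For $g$-FLDP, the constraint in (6) is $K\in\Psi_g$. If $L$ is piecewise linear, $K$ may be taken piecewise linear with the same breakpoints, and with $K(0)=0$ if $L(0)=0$.*

Rényi LDP is the case $h(x)=x^a-1$. For uniform $P_0$ on $[k]$, a bound $L\in\mathcal K$ can first be replaced by the polygon through $(0,0)$ and the points $(j/k,L(j/k))$, $j\in[k]$. So the theorem covers $N_\gamma$ and $N_{\gamma,\zeta}$ for every $k$, without the decomposability condition of [7].

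**Corollary 4.3 (Hockey-stick neighborhoods).** *Let $P_0$ be atomless, $\gamma\ge1$, $0<\zeta<1$ and $\tau=(1-\zeta)/(1+\gamma)$. For $q\in\mathcal P([4])$, let $K_q$ be the polygon through*
$$(0,q_1),\quad(\tau,q_1+q_2),\quad(1-\zeta,1-q_4),\quad(1,1).$$
*Then*
$$\mathcal R(g,N_{\gamma,\zeta},f)=\min_q D_f\big((\zeta,\gamma\tau,\tau,0)\,\big\|\,q\big),$$
*subject to $q_2/\tau\ge q_3/(\gamma\tau)\ge q_4/\zeta$ and*
$$K_q(t)+g\big(1-K_q(1-t)\big)\le1\quad\text{for }t\in\{0,\tau,\zeta,1-\tau,1-\zeta,1\}.$$

The next corollary is stated for symmetric $g$, meaning that $g$ equals its generalized inverse. Every FLDP constraint is equivalent to a symmetric one [3].

**Corollary 4.4 (Bounded likelihood ratios).** *Let $P_0$ be atomless, let $0\le c_1<1<c_2$ be real, and let $N=\{P\ll P_0:c_1\le p\le c_2\}$. Put $\alpha=(1-c_1)/(c_2-c_1)$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. For symmetric $g$,*
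$$\mathcal R(g,N,f)=D_f^B\big(c_2\alpha\,\big\|\,\alpha+w^\star\alpha(c_2-1)\big),$$
*where*
$$w^\star=\min\Big\{1,\ \inf_{\beta\ge0}\frac{e^\beta-1+(1+g^*(-e^\beta))/\bar\alpha}{(1-c_1)e^\beta+c_2-1}\Big\}.$$

This recovers the risks in [7] when $1/\alpha\in\mathbb N$, and the risk in [11, Theorem 3.2] when $\alpha\le1/2$. It shows that the formula of [7] holds for every real $\gamma>1$. For $\alpha>1/2$, the coefficient $1/\alpha$ in that formula must be replaced by $1/(1-\alpha)$.

Divergence balls usually have no largest curve. For total variation loss we can still solve (4) explicitly. Define $\bar L(s)=\sup_{P\in N}L_P(s)$ and, for $r\ge0$,
$$\psi^{(r)}(t)=t+\sup_{0<s<1}\ \min\Big\{\frac ts,\frac{1-t}{1-s}\Big\}\,\big(\bar L(s)-s-r\big)_+ .$$

**Theorem 4.5.** *For every monotone $N$ and every $g$, the total variation risk is the least $r\ge0$ for which $\psi^{(r)}$ satisfies (1). That envelope is optimal.*

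For $N_{\phi,\zeta}$ with $P_0$ atomless, $\bar L(s)$ is the largest $y$ with $D^B_\phi(y\|s)\le\zeta$ and $D^B_\phi(s\|y)\le\zeta$. Data processing gives this as an upper bound, and a two-valued density attains it.

For KL loss on a KL ball, the private data does not help in the worst case.

**Proposition 4.6.** *Let $P_0$ be atomless, $\zeta>0$ and $f(x)=\phi(x)=x\log x$. Suppose that $\log(1-g(t))/\log t\to1$ as $t\downarrow0$, which holds for pure and Gaussian LDP at every level. Then $\mathcal R(g,N_{\phi,\zeta},f)=\zeta$, and the constant sampler $\mathbf Q\equiv P_0$ is optimal.*

## 5 Local minimax-optimal samplers under pure LDP

Under pure LDP, one number describes the optimal envelope. For $b\in[e^{-\varepsilon},1]$, let
$$\psi_b(t)=\min\{be^\varepsilon t,\ 1-b(1-t)\},\qquad M_b=M_{\psi_b}=\{Q\ll P_0:\ b\le q\le be^\varepsilon\}.$$
Whenever some $r>0$ makes $\operatorname{clip}(p/r;b,be^\varepsilon)$ a probability density, that density is a projection of $P$ onto $M_b$ for every $f$, as in [15].

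**Theorem 5.1.** *For $g=g_\varepsilon$, the envelopes in (4) and (5) may be taken of the form $\psi_b$. If $P_0$ is atomless, then*
$$\mathcal R(g_\varepsilon,N_{\phi,\zeta},f)=\min_{e^{-\varepsilon}\le b\le1}\ \ \sup_{\substack{\mu,\pi\in\mathcal P([4])\\ D_\phi(\pi\|\mu)\le\zeta,\ D_\phi(\mu\|\pi)\le\zeta}}\ \ \min_{\substack{q\in\mathcal P([4])\\ b\mu\le q\le be^\varepsilon\mu}}D_f(\pi\|q).\tag{7}$$

For one-sided Rényi balls the optimization has a closed-form solution. For $a>1$, let $\mathsf D_a=\frac1{a-1}\log(1+D_f)$ with $f(x)=x^a-1$.

**Theorem 5.2.** *Let $P_0$ be atomless, $\rho,\varepsilon>0$ and $\kappa=1-1/a$. Then*
$$\inf_{\mathbf Q\ \varepsilon\text{-LDP}}\ \sup_{P:\ \mathsf D_a(P\|P_0)\le\rho}\mathsf D_a(P\|\mathbf Q(P))=\frac1\kappa\log\Big(1+e^{-\kappa\varepsilon}\big(e^{\kappa\rho}-1\big)\Big).$$
*Projection onto $M_b$ is optimal if and only if $b=e^{\kappa\rho}/(e^{\kappa\rho}+e^{\kappa\varepsilon}-1)$.*

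In particular, the minimax $\chi^2$ risk on $\{P:\chi^2(P\|P_0)\le\zeta\}$ is
$$\big(1+e^{-\varepsilon/2}(\sqrt{1+\zeta}-1)\big)^2-1 .$$

The samplers of [7, 11, 15] are optimal for all $f$ at once. That property does not extend to $\zeta>0$.

**Proposition 5.3.** *In the setting of Corollary 4.3, the total variation risk under $\varepsilon$-LDP is*
$$\max\Big\{\zeta,\ \frac{1-\tau}{1-\tau+\tau e^\varepsilon}-\tau\Big\}.$$
*Suppose that $\varepsilon>0$ and this risk exceeds $\zeta$, as happens for $0<\varepsilon\le\log\gamma$. Then no $\varepsilon$-LDP sampler is minimax-optimal on $N_{\gamma,\zeta}$ for all $f$-divergences.*

## 6 Numerical results

The table evaluates the closed forms of Section 5; no simulation is involved. Each baseline row is a lower bound on the worst-case loss of every sampler with values in the stated mollifier. The baselines come from (12) with $w=0$ and from (13) in the appendix.

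| Problem | Mollifier | $\varepsilon=0.5$ | $\varepsilon=1$ | $\varepsilon=2$ |
|---|---|---|---|---|
| $\chi^2$ loss, one-sided $\chi^2$ ball of radius 8 | $b=e^{-\varepsilon/2}$ [9] | 6.23 | 4.85 | 2.94 |
| | optimal | 5.54 | 3.90 | 2.01 |
| Total variation, $\gamma=3$, $\zeta=0.1$ | $b=\frac{\gamma+1}{\gamma+e^\varepsilon}$ [7] | 0.456 | 0.347 | 0.135 |
| | optimal | 0.451 | 0.334 | 0.100 |

## 7 Limitations and future directions

When $g$, $\phi$ and $f$ are all arbitrary, (4) is exact but remains an optimization over functions of one variable. We do not have a finite-dimensional reduction in that generality. If $P_0$ has atoms and is not uniform, our samplers remain private and the right side of (4), read as an infimum, remains an upper bound, but we prove no matching lower bound. The samplers also need access to the likelihood ratio and its law under $P_0$, which may be costly in high dimension. Finally, we release one sample; extending the multi-sample results of [2, 11] to these neighborhoods is open.

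---

**Roadmap of the appendix.** Appendix A lists standard facts. Appendix B proves a rearrangement lemma and a symmetrization lemma. Appendix C proves the results of Sections 3–5.

## A Supplementary facts

**(F1) Divergences [12].** Every $D_f$ is jointly convex and satisfies data processing. Also,
$$D_f(P\|Q)=\int_{(0,\infty)}\big[E_\lambda(P\|Q)-(1-\lambda)_+\big]f''(d\lambda).$$
The integrand is itself an $f$-divergence, and is nonnegative. Hence an inequality between two pairs of laws that holds for all $E_\lambda$ holds for all $D_f$.

**(F2) Neyman–Pearson.** We have $L_P(t)=P^\perp(\mathcal X)+\int_0^tp^\downarrow$, where $p^\downarrow$ is the decreasing rearrangement of $p$ under $P_0$. Any test with $\mathbb E_{P_0}\xi=t$ satisfies
$$1-L_P(1-t)\le\mathbb E_P\xi\le L_P(t).\tag{8}$$
Further, $E_\lambda(P\|P_0)=\max_t\{L_P(t)-\lambda t\}$. By (F1), applied to $\phi(x)$ and $x\phi(1/x)$, both $D_\phi(P\|P_0)$ and $D_\phi(P_0\|P)$ are nondecreasing functionals of $L_P$. Relative to $I$, both $K$ and $\check K$ have power curve $K$.

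**(F3) Compactness.** On $\mathcal K$, weak convergence is pointwise convergence on $(0,1)$. By Helly's theorem, $\mathcal K$ is a compact metrizable space. For laws on $[0,1]$, $E_\lambda$ is a supremum over continuous tests, so it is jointly weakly lower semicontinuous. By (F1) and Fatou's lemma, so is every $D_f$.

**(F4) Duality [3].** On $[0,1]$ we have $g(u)=\sup_{\lambda>0}\{-\lambda u-g^*(-\lambda)\}$. Thus $1-\mathbb E_Q\xi\ge g(\mathbb E_{Q'}\xi)$ holds for all tests if and only if
$$E_\lambda(Q\|Q')\le1+g^*(-\lambda)\quad\text{for all }\lambda>0.$$
If $g$ is symmetric and both orders of the pair are constrained, it suffices to check $\lambda\ge1$.

## B Preliminary results

**Lemma B.1 (Rearrangement).** *For any $P_0,P,Q$ and $f$:*

1. *$D_f(L_P\|L_Q)\le D_f(P\|Q)$.*
2. *If $L_P\le K_1$ and $L_Q\le K_2$ with $K_1,K_2\in\mathcal K$, then $D_f(P\|Q)\le D_f(K_1\|\check K_2)$.*

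*Proof.* By (F1), it is enough to treat $E_\lambda$.

For part 1,
$$\int(p-\lambda q)_+\,dP_0=\int_0^\infty P_0(\lambda q\le z<p)\,dz\ \ge\int_0^\infty\big(P_0(p>z)-P_0(\lambda q>z)\big)_+dz .$$
The last integral equals $\int_0^1(p^\downarrow-\lambda q^\downarrow)_+$, because the superlevel sets of decreasing functions are nested intervals. The singular parts contribute at least $(L_P(0)-\lambda L_Q(0))_+$ to $E_\lambda(P\|Q)$. These two lower bounds sum to $E_\lambda(L_P\|L_Q)$.

For part 2, let $P_0(A)=t$. By (8),
$$P(A)-\lambda Q(A)\le K_1(t)-\lambda\big(1-K_2(1-t)\big).$$
For $t<1$, the right side equals $K_1([0,t])-\lambda\check K_2([0,t])$, which is at most $E_\lambda(K_1\|\check K_2)$. The case $t=1$ follows by continuity. ∎

**Lemma B.2 (Symmetrization).** *Suppose Assumption 2.5 holds and $N$ is monotone. For any sequence of samplers $\mathbf Q_n$ there are curves $K_P\in\mathcal K$, $P\in N$, such that for all $P,P'\in N$ and all generators $f,h$,*
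$$D_f(L_P\|K_P)\le\limsup_n\ \sup_{R\in N}D_f(R\|\mathbf Q_n(R)),\tag{9}$$
$$D_h(K_P\|\check K_{P'})\le\sup_n\ \sup_{R,R'\in N}D_h(\mathbf Q_n(R)\|\mathbf Q_n(R')).\tag{10}$$

*Proof.* **Step 1: Discretize.** Fix $n$. Let $k_n=n$ in the atomless case and $k_n=k$ in the uniform case. Partition $\mathcal X$ into cells $A_1,\dots,A_{k_n}$ of equal $P_0$-mass. For $P\in N$, put
$$y_1^P=L_P(1/k_n),\qquad y_i^P=L_P(i/k_n)-L_P((i-1)/k_n)\quad(i\ge2).$$
This is a nonincreasing probability vector. For a permutation $\sigma$ of $[k_n]$, let
$$P_\sigma=\sum_iy_i^P\,P_0(\cdot\mid A_{\sigma(i)}).$$
Its power curve $L_{P,n}$ is the polygon through $(0,0)$ and the points $(i/k_n,L_P(i/k_n))$, $i\ge1$. By concavity $L_{P,n}\le L_P$, so $P_\sigma\in N$. Moreover $L_{P,n}\to L_P$ on $(0,1)$, with equality in the uniform case.

**Step 2: Average.** Put $v_i^{P,\sigma}=\mathbf Q_n(P_\sigma)(A_{\sigma(i)})$, and let $v^P$ be the average of $v^{P,\sigma}$ over all $\sigma$. Let $K_{P,n}$ be the power curve of $v^P$ relative to the uniform law on $[k_n]$. Its increments are the entries of $v^P$ in decreasing order.

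Consider the map that sends $A_{\sigma(i)}$ to $i$. It takes $P_\sigma$ to $y^P$ and $\mathbf Q_n(P_\sigma)$ to $v^{P,\sigma}$. Lemma B.1(1), convexity and data processing give
$$D_f(L_{P,n}\|K_{P,n})\le D_f(y^P\|v^P)\le\sup_{R\in N}D_f(R\|\mathbf Q_n(R)).$$

Now fix another permutation $\omega$. The same map takes $\mathbf Q_n(P'_{\sigma\omega})$ to $v^{P',\sigma\omega}\circ\omega^{-1}$. As $\sigma$ ranges over all permutations, so does $\sigma\omega$. Joint convexity and data processing therefore give
$$D_h(v^P\|v^{P'}\circ\omega^{-1})\le\sup_{R,R'\in N}D_h(\mathbf Q_n(R)\|\mathbf Q_n(R')).$$
Choose $\omega$ so that the two vectors are oppositely ordered. The left side is then $D_h(K_{P,n}\|\check K_{P',n})$.

**Step 3: Pass to the limit.** By Tychonoff's theorem, the sequence $(K_{P,n})_{P\in N}$ has a cluster point $(K_P)_{P\in N}$ in $\mathcal K^N$. For each pair $P,P'$, some subsequence of $(K_{P,n},K_{P',n})$ converges to $(K_P,K_{P'})$. Lower semicontinuity (F3) gives (9) and (10). The construction does not involve $f$ or $h$. ∎

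## C Proofs of the main results

### C.1 Proof of Proposition 3.1

Let $Q,Q'\in M_\psi$. By (1) and the monotonicity of $g$,
$$1-L_Q(t)\ge g\big(1-L_{Q'}(1-t)\big)\tag{11}$$
on $(0,1)$, and by continuity on $[0,1]$. For a test $\xi$, take $t=\mathbb E_{P_0}\xi$. Then (8) and (11) give $1-\mathbb E_Q\xi\ge g(\mathbb E_{Q'}\xi)$. ∎

### C.2 Proof of Proposition 3.2

The feasible set in (2) is closed and contains $I$, so (F3) gives a minimizer $K$. By Lemma B.1(1), every $Q\in M_\psi$ satisfies $D_f(P\|Q)\ge d_f(L_P,\psi)$.

For the reverse inequality, let $X\sim P_0$ and let $V$ be an independent uniform variable on $[0,1]$. Put $T=(1-V)u_-(X)+Vu_+(X)$. This is the distributional transform of $-p(X)$, so $T$ is uniform and $p(X)=p^\downarrow(T)$ almost surely [16].

Let $W(\cdot\mid t)$ be the conditional law of $X$ given $T=t$ for $t>0$, and let $W(\cdot\mid0)=\bar P^\perp$. The kernel $W$ maps $I$ to $P_0$, $L_P$ to $P$, and $K$ to $S(P,K)$. Pulling tests back through $W$ shows that $L_{S(P,K)}\le K\le\psi$. Data processing gives $D_f(P\|S(P,K))\le D_f(L_P\|K)$. ∎

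### C.3 Proof of Proposition 3.3

**Step 1: Feasibility.** The graph of $C$ is the lower boundary of the convex hull of the compact set
$$Z=\{(0,0)\}\cup\{(L(t),\psi(t)):0\le t\le t_1\}.$$
So $C$ is continuous and nondecreasing, with $C(0)=0$ and $C(1)=\psi(t_1)$. It follows that $K^\circ$ is continuous and nondecreasing, with $0\le K^\circ\le\psi$ and $K^\circ(1)=1$.

We claim that near each $t\in(0,1)$, $K^\circ$ lies below a line that touches it at $t$. If $K^\circ(t)=\psi(t)$, a supporting line of $\psi$ works. Otherwise $t<t_1$. Since $L$ is strictly increasing on $[0,t_1]$, the graph of $C$ avoids $Z$ near $L(t)$, so $C$ is affine there with nonnegative slope. Then $K^\circ$ is concave near $t$, which proves the claim.

A continuous function with this property is concave. If it were not, its difference from some chord would have a negative minimum. At the leftmost minimizer, the touching line of the difference would be horizontal. The difference would then be locally constant, contradicting the choice of that point. Thus $K^\circ\in\mathcal K$.

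**Step 2: Optimality.** Let $e_\lambda=\sup_t(L(t)-\lambda\psi(t))_+$. The events $[0,t]$ show that $E_\lambda(L\|K)\ge e_\lambda$ for every feasible $K$.

The ratio $dK^\circ/dL$ equals $C'(L(t))$ on $(0,t_1)$ and $+\infty$ beyond $t_1$. At zero it equals $C(L(0))/L(0)$ if $L(0)>0$; otherwise neither law has an atom there. By convexity of $C$, this ratio is nondecreasing. Hence
$$E_\lambda(L\|K^\circ)=\max_{t\le t_1}\big(L(t)-\lambda C(L(t))\big)_+ .$$
The affine function $x\mapsto(x-e_\lambda)/\lambda$ satisfies the constraints defining $C$, so it lies below $C$. This gives $E_\lambda(L\|K^\circ)\le e_\lambda$. Now apply (F1). ∎

### C.4 Proof of Theorem 4.1

**Step 1: Lower bound.** Choose $g$-FLDP samplers $\mathbf Q_n$ whose worst-case losses tend to $\mathcal R(g,N,f)$, and let $K_P$ be the curves from Lemma B.2. By (10) and (F4),
$$E_\lambda(K_P\|\check K_{P'})\le1+g^*(-\lambda)\qquad(\lambda>0).$$
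Applying (F4) again, with the test $\mathbf 1_{[0,t]}$, gives
$$K_P(t)\le1-g\big(1-K_{P'}(1-t)\big)\qquad(0<t<1).$$
Set $\psi=\sup_{P\in N}K_P$. Taking suprema over $P$ and $P'$, and using the continuity of $g$, shows that $\psi\in\Psi_g$. Since $K_P\le\psi$, (9) yields
$$d_f(L_P,\psi)\le D_f(L_P\|K_P)\le\mathcal R(g,N,f)\qquad(P\in N).$$
The same argument with the constant sequence $\mathbf Q_n=\mathbf Q$ proves (5).

**Step 2: Upper bound.** For any $\psi\in\Psi_g$, Propositions 3.1 and 3.2 show that $\mathbf Q_{\psi,f}$ is $g$-FLDP with worst-case loss $\sup_{P\in N}d_f(L_P,\psi)$. This quantity is therefore at least $\mathcal R(g,N,f)$, and the envelope of Step 1 attains equality. ∎

### C.5 Proof of Theorem 4.2

**Step 1: Lower bound.** Apply Lemma B.2 to a minimizing sequence of samplers, and take $P=P'$ with $L_P=L$. The curve $K_P$ is feasible in (6), and $D_f(L\|K_P)$ is at most the minimax risk.

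**Step 2: Upper bound.** Let $K$ be feasible. By Lemma B.1(2), every sampler with values in $M_K$ meets the privacy constraints. Formula (3) is nondecreasing in $L$, so for $P\in N$,
$$d_f(L_P,K)\le d_f(L,K)\le D_f(L\|K).$$

**Step 3: The remaining claims.** By (F4), $g$-FLDP is a family of divergence constraints. If $(K,\check K)$ satisfies them, the tests $\mathbf 1_{[0,t]}$ give $K\in\Psi_g$. The converse is Proposition 3.1 with reference law $I$.

Suppose $L$ is piecewise linear. Partition $[0,1]$ into $\{0\}$ and the intervals on which $L$ is linear, merging $\{0\}$ into the first interval if $L(0)=0$. Resampling uniformly within each cell fixes $L$, and maps a feasible $K$ to a polygon $J\in\mathcal K$ of the stated form with $J\le K$. Data processing gives $D_f(L\|J)\le D_f(L\|K)$. Lemma B.1(2), with reference law $I$, gives $D_h(J\|\check J)\le D_h(K\|\check K)$. ∎

### C.6 Proofs of Corollaries 4.3 and 4.4

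For Corollary 4.3, the two constraints defining $N_{\gamma,\zeta}$ read
$$L_P(t)-\gamma t\le\zeta,\qquad 1-t-\gamma(1-L_P(t))\le\zeta\qquad(0\le t\le1).$$
So $N_{\gamma,\zeta}=\{P:L_P\le L\}$ with
$$L(t)=\min\{\zeta+\gamma t,\ 1-(1-\zeta-t)/\gamma,\ 1\}.$$
This polygon has breakpoints $\tau$ and $1-\zeta$. It gives masses $\zeta,\gamma\tau,\tau,0$ to the cells $\{0\}$, $(0,\tau]$, $(\tau,1-\zeta]$, $(1-\zeta,1]$.

Apply Theorem 4.2. The ordering constraint on $q$ says that $K_q$ is concave. The continuous function $t\mapsto K_q(t)+g(1-K_q(1-t))$ is convex between consecutive listed points. So it is at most one on $(0,1)$ exactly when it is at most one at those points.

For Corollary 4.4, the largest curve is $L(t)=\min\{c_2t,1-c_1(1-t)\}$, with breakpoint $\alpha$. By Theorem 4.2 we may take $K=wL+(1-w)I$ with $w\ge0$. The densities of $K$ and $\check K$ differ only on $[0,\bar\alpha]$ and $[1-\bar\alpha,1]$. For $\beta\ge0$ this gives
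$$E_{e^\beta}(K\|\check K)=E_{e^\beta}(\check K\|K)=\bar\alpha\Big(1+w(c_2-1)-e^\beta\big(1-w(1-c_1)\big)\Big)_+ .$$
By (F4), such a curve is feasible exactly when $w$ is at most the infimum in the statement. The objective is $D_f^B(c_2\alpha\|\alpha+w\alpha(c_2-1))$. It is convex, nonnegative and zero at $w=1$, so $w^\star$ is optimal. ∎

### C.7 Proof of Theorem 4.5

**Step 1: Lower bound.** Let $r$ be the risk and let $\psi$ attain (4). For each $P\in N$ there is $K\le\psi$ within total variation $r$ of $L_P$. Thus $K(s)-s\ge(L_P(s)-s-r)_+$. Since $K-I$ is concave and nonnegative,
$$K(t)-t\ge\min\Big\{\frac ts,\frac{1-t}{1-s}\Big\}\big(K(s)-s\big).$$
Taking suprema over $s$ and $P$ gives $\psi\ge\psi^{(r)}\ge I$. Every function between $I$ and an envelope satisfies (1), so $\psi^{(r)}\in\Psi_g$.

**Step 2: Upper bound.** Suppose $\psi^{(r)}\in\Psi_g$, and fix $P\in N$. Let $K\in\mathcal K$ be the least concave majorant of $\max\{I,L_P-r\}$. Because $L_P$ is concave, each point $(t,K(t)-t)$ is a convex combination of $(0,0)$, $(1,0)$ and one point $(s,L_P(s)-s-r)$.

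The weight $\theta$ of the last point satisfies $\theta s\le t$ and $\theta(1-s)\le1-t$. Hence $K\le\psi^{(r)}$, where the cases $s\in\{0,1\}$ follow by continuity of $L_P$. By (3),
$$d_{\mathrm{TV}}(L_P,\psi^{(r)})\le d_{\mathrm{TV}}(L_P,K)=\sup_t\big(L_P(t)-K(t)\big)_+\le r.\qquad∎$$

### C.8 Proof of Proposition 4.6

The constant sampler has loss at most $\zeta$.

For the converse, fix $\psi\in\Psi_g$ and $0<z<\zeta$. For small $t$, choose $A$ with $P_0(A)=t$. Put $\sigma=z/\log(1/t)$ and
$$P=\sigma P_0(\cdot\mid A)+(1-\sigma)P_0(\cdot\mid A^c).$$
As $t\downarrow0$, we have $D_{\mathrm{KL}}(P\|P_0)\to z$ and $D_{\mathrm{KL}}(P_0\|P)\to0$. So $P\in N_{\phi,\zeta}$ for all small $t$.

By (1), every $Q\in M_\psi$ has $Q(A)\le\psi(t)\le1-g(t)$. Data processing gives
$$D_{\mathrm{KL}}(P\|Q)\ge\sigma\log\frac1{1-g(t)}+\sigma\log\sigma+(1-\sigma)\log(1-\sigma)\longrightarrow z .$$
Let $z\uparrow\zeta$ and apply Theorem 4.1. ∎

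### C.9 Proof of Theorem 5.1

**Step 1: Clipping mollifiers suffice.** Let $\psi\in\Psi_{g_\varepsilon}$ and $Q,Q'\in M_\psi$. By (11), $L_Q(t)\le e^\varepsilon(1-L_{Q'}(1-t))$. Divide by $t$ and let $t\downarrow0$. By (F2), we obtain $Q\ll P_0$ and
$$\operatorname{ess\,sup}q\le e^\varepsilon\operatorname{ess\,inf}q'.$$
Let $b=\inf_{Q'\in M_\psi}\operatorname{ess\,inf}q'$. Then $M_\psi\subseteq M_b$, and $b\in[e^{-\varepsilon},1]$ because $P_0\in M_\psi$.

Also, $\psi_b(t)\le be^\varepsilon t\le e^\varepsilon(1-\psi_b(1-t))$. This inequality at $t$ and at $1-t$ is (1) for $g_\varepsilon$. By Proposition 3.2, we may replace $\psi$ by $\psi_b$ without increasing any loss.

To verify the clipping formula, suppose $q=\operatorname{clip}(p/r;b,be^\varepsilon)$ is a probability density. If $\lambda\ge r$, then $q=be^\varepsilon$ on $\{p>\lambda q\}$. If $\lambda<r$, then $q=b$ on $\{p<\lambda q\}$. In both cases, $Q$ gives an event attaining $E_\lambda(P\|Q)$ the largest mass possible in $M_b$. So $Q$ minimizes every $E_\lambda(P\|\cdot)$ over $M_b$, and hence every $D_f(P\|\cdot)$.

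**Step 2: Simple inputs suffice.** Call $P$ *simple* if $P\ll P_0$ and $p$ takes finitely many values, all positive. For $P\in N$, the curves $(1-1/n)L_{P,n}+I/n$, with $L_{P,n}$ as in Lemma B.2, belong to simple members of $N$ and converge to $L_P$. By (3) and Fatou's lemma, $d_f(\cdot,\psi_b)$ is lower semicontinuous. Its supremum over a monotone neighborhood therefore equals its supremum over the simple members.

**Step 3: Four values suffice.** Fix $b$ and a simple $P\in N_{\phi,\zeta}$ whose density takes the value $x_i$ with $P_0$-probability $\mu_i$. By data processing, the projection may be taken constant on the level sets of $p$. Lagrange duality for its normalization constraint gives
$$d_f(L_P,\psi_b)=\sup_{\theta\in\mathbb R}\sum_i\mu_i\ell_\theta(x_i),\qquad \ell_\theta(x)=\min_{b\le y\le be^\varepsilon}\{yf(x/y)+\theta(y-1)\}.$$
Fix $\theta$ and the $x_i$. Maximize the sum over $\mu\ge0$ subject to
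$$\sum_i\mu_i=1,\quad\sum_i\mu_ix_i=1,\quad\sum_i\mu_i\phi(x_i)\le\zeta,\quad\sum_i\mu_ix_i\phi(1/x_i)\le\zeta .$$
This linear program has an optimal vertex with at most four nonzero entries. With $\pi_i=\mu_ix_i$, that vertex is a feasible pair in (7). By weak duality, its inner minimum is at least the value of the linear program. Hence the supremum in (7) is at least $\sup_{P\in N_{\phi,\zeta}}d_f(L_P,\psi_b)$.

Conversely, for any feasible pair, the power curve of $\pi$ relative to $\mu$ equals $L_P$ for some $P$, since $P_0$ is atomless. By (F2), $P\in N_{\phi,\zeta}$. By Proposition 3.2 with reference law $\mu$, the inner minimum in (7) equals $d_f(L_P,\psi_b)$. ∎

### C.10 Proof of Theorem 5.2

Put $m=e^{\kappa\rho}$, $s=e^{\kappa\varepsilon}$ and $v=1+(m-1)/s$. The neighborhood is $N=\{P\ll P_0:\int p^a\,dP_0\le m^a\}$. Define
$$F(b)=\sup_{P\in N}\ \min_{Q\in M_b}\int p^aq^{1-a}\,dP_0 .$$
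By Theorem 5.1, it suffices to show that $F$ has minimum $v^a$, attained only at $b^\star=m/(m+s-1)$. Note that $e^{-\varepsilon}<1/s<b^\star<1$.

**Step 1: Lower bound.** Fix $w\in[0,1)$ and $c>0$ with $c^a+(1-w)^{1-a}<m^a$. Split $\mathcal X$ into sets $A_0,A_1,A_2$ of $P_0$-masses $w$, $\eta$ and $1-w-\eta$. Let $P$ have constant density on each, with masses $0$, $c\eta^\kappa$ and $1-c\eta^\kappa$. As $\eta\downarrow0$, we have $\int p^a\,dP_0\to c^a+(1-w)^{1-a}$, so $P\in N$ for small $\eta$.

Every $Q\in M_b$ has $Q(A_1)\le be^\varepsilon\eta$ and $Q(A_2)\le1-wb$. Apply data processing, let $\eta\downarrow0$, and then increase $c$ to its limit. This gives
$$F(b)\ge(1-wb)^{1-a}+(be^\varepsilon)^{1-a}\big(m^a-(1-w)^{1-a}\big).\tag{12}$$
Choose $w=1-1/m$ and put $x=wm/s=v-1$. Since $s^a=e^{(a-1)\varepsilon}$, (12) becomes
$$F(b)\ge\frac1{(1-wb)^{a-1}}+\frac{x^a}{(wb)^{a-1}}\ \ge\ (1+x)^a=v^a .$$
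The second inequality is Hölder's. It is strict unless $wb=x/(1+x)$, that is, unless $b=b^\star$.

**Step 2: Upper bound.** Let $b=b^\star$ and $B=be^\varepsilon$. We use the identities
$$(bs)^a=bB^{a-1},\qquad B^{1-a}m^a=bv^a,\qquad 1-1/s=(1-b)v .$$
For $y\ge0$, write $\bar y=\operatorname{clip}(y;b,B)$ and
$$G(y)=y^a\bar y^{\,1-a}+(a-1)\bar y-B^{1-a}y^a .$$
We claim that
$$G(y)\le(a-1)b+a(1-1/s)y\qquad(y\ge0).$$

- On $[b,B]$, $G(y)=ay-B^{1-a}y^a$ is concave, and the right side is its tangent at $bs\in[b,B]$.
- On $[0,b]$, $G$ is convex. The inequality holds at $b$, and with equality at $0$.
- On $[B,\infty)$, $G$ is constant and the right side increases.

By Step 2 of Section C.9, it suffices to treat simple $P\in N$. By continuity, some $r>0$ makes $q=\operatorname{clip}(p/r;b,B)$ a probability density. Apply the claim at $y=p/r$, multiply by $r^a$ and integrate:
$$\begin{aligned}
\int p^aq^{1-a}\,dP_0&\le B^{1-a}m^a+a(1-1/s)r^{a-1}-(a-1)(1-b)r^a\\
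&=bv^a+(1-b)\big(avr^{a-1}-(a-1)r^a\big)\ \le\ v^a .
\end{aligned}$$
The last step is Young's inequality. Thus $F(b^\star)=v^a$, and the Rényi risk is $\frac a{a-1}\log v$. ∎

### C.11 Proof of Proposition 5.3

Let $L$ be the largest curve of $N_{\gamma,\zeta}$, found in Section C.6. By (3), the worst-case loss of projection onto $M_b$ is $d_f(L,\psi_b)$.

Since $b\le1\le be^\varepsilon$,
$$\max_t\{L(t)-be^\varepsilon t\}=\zeta+\tau(\gamma-be^\varepsilon)_+,\qquad \max_t\{L(t)-1+b(1-t)\}=\zeta b+\tau(\gamma b-1)_+ .$$
Using $\zeta+\gamma\tau=1-\tau$, we obtain
$$d_{\mathrm{TV}}(L,\psi_b)=\max\{\zeta,\ 1-\tau-\tau be^\varepsilon,\ (1-\tau)b-\tau\}.\tag{13}$$
The last two terms are strictly monotone in opposite directions, and they meet at
$$b_1=\frac1{1+\tau(e^\varepsilon-1)} .$$
Theorem 5.1 now gives the stated risk. If it exceeds $\zeta$, then $b_1$ is the only minimizer. This occurs exactly when $b_1e^\varepsilon<\gamma$, and in particular when $0<\varepsilon\le\log\gamma$.

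Next take $f(x)=(\lambda-x)_+$ with $\lambda=e^{-\varepsilon}/\gamma$. The function $L-\lambda\psi_b$ is nondecreasing on $[0,1-\zeta]$ and decreasing afterwards. So (3) gives
$$d_f(L,\psi_b)=\lambda\big(1-\psi_b(1-\zeta)\big)=\lambda\max\{1-(1-\zeta)be^\varepsilon,\ \zeta b\}.$$
Its only minimizer is
$$b_2=\frac1{1+(1-\zeta)(e^\varepsilon-1)},$$
and $b_2<b_1$ because $\tau<1-\zeta$.

If one sampler were optimal for both losses, then (5) and Theorem 5.1 would give a single $b$ minimizing both expressions. This contradicts $b_1\ne b_2$. ∎
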